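# Maximum Rank Correlation at Low Noise: When the Bootstrap Fails and Why the Percentile Interval Survives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Han's maximum rank correlation estimator in the model $Y=D(X'\beta_0+\sigma\varepsilon)$ when the noise level $\sigma\in[0,1]$ and the monotone link $D$ vary with the sample size. The laws of $X$ and $\varepsilon$ are fixed and satisfy moment and density conditions. The links range over a class that includes continuous, censored, rounded and binary outcomes. For a translation equivariant choice among the maximizers, we find the necessary and sufficient condition for consistency of the nonparametric bootstrap. It is $n\sigma^2\to\infty$ for continuous outcomes and $n\sigma\to\infty$ for binary ones. Our main result is that inference does not require consistency. For continuous outcomes, Efron's percentile interval is asymptotically valid whenever $n^2\sigma\to\infty$, although the limit law may be of cube-root type, and its length has the order of the estimation error. After an enlargement that is needed only at the lowest noise levels, the interval is asymptotically valid uniformly over $\sigma\in[0,1]$ and over the class of links. The proof uses the Gaussian isoperimetric inequality. Under the usual curvature condition, it also shows that the percentile interval is asymptotically valid for Manski's maximum score estimator.

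JEL Classifications: C12, C14

Keywords: Rank Estimators, Bootstrap, Cube-Root Asymptotics, Uniform Inference, Gaussian Isoperimetry

## 1 Introduction

Consider i.i.d. observations from the model

$$Y=D(X'\beta_0+\sigma\varepsilon), \tag{1}$$

where $\varepsilon$ is independent of $X$ and $D$ is an unknown nondecreasing function. Transformation, censored regression and binary choice models have this form. The maximum rank correlation estimator (MRC) of Han (1987) maximizes

$$G_n(\theta)=\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}\mathbf 1\{X_i'\beta>X_j'\beta\},\qquad \beta=(\theta',1)',\quad\theta\in\mathbb R^d. \tag{2}$$

It needs no bandwidth, and Sherman (1993) showed that it is root-$n$-consistent and asymptotically normal. Subbotin (2008) proved that the nonparametric bootstrap is consistent for it, with an error of order at most about $n^{-1/6}$. Inference therefore needs no bandwidth either.

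These results hold for a fixed distribution, and they leave two of Subbotin's simulation findings unexplained. First, the bootstrap broke down when the noise was small. In a binary model with $n=200$ and $\sigma=0.1$, tests of nominal level 5% rejected 25% to 34% of the time, and the bootstrap distribution showed a point mass. Second, recentering the bootstrap at the estimate gave inaccurate results, which led him to use Efron's percentile interval. The two methods are equivalent in the standard theory.

We ask for which noise levels and which outcomes bootstrap inference with MRC can be trusted. We let $\sigma$ and $D$ change with $n$, under the conditions of Section 2.1. For a strictly increasing $D$, the results are as follows.

| Noise level | Estimation error | Limit law | Bootstrap distribution | Percentile interval, asymptotically |
|---|---|---|---|---|
| $\sigma\gg n^{-1/2}$ | $\sigma n^{-1/2}$ | normal | consistent | exact |
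| $\sigma\asymp n^{-1/2}$ | $n^{-1}$ | normal plus cube-root | inconsistent | valid |
| $n^{-2}\ll\sigma\ll n^{-1/2}$ | $(\sigma/n)^{2/3}$ | cube-root | inconsistent | valid, conservative |
| $\sigma=O(n^{-2})$ | $O_p(n^{-2})$ | not derived | inconsistent (equivariant selection) | valid after enlargement |

Here "valid" means that the limiting coverage is at least nominal. The last column is the main result. In the two middle rows the bootstrap estimates the wrong distribution, yet its quantiles enclose the true parameter often enough. The user needs to know neither the regime nor the rate. The recentered interval lacks this property: we show that it can undercover.

Cube-root limits for M-estimators were developed by Kim and Pollard (1990). The bootstrap is inconsistent for such estimators (Abrevaya and Huang (2005), Léger and MacGibbon (2006), Kosorok (2008)), and the literature has replaced it by other procedures. Cattaneo, Jansson and Nagasawa (2020) reshape the criterion using an estimated Hessian. Kuchibhotla, Balakrishnan and Wasserman (2024) split the sample, and Rosen and Ura (2020) invert moment inequalities.

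There is numerical evidence that the percentile interval behaves better than inconsistency suggests. Léger and MacGibbon saw it overcover in simulations for Chernoff's estimator of the mode. Chakraborty and Ghosal (2021) met the one-dimensional limit problem in their study of credible intervals for monotone regression, and found overcoverage numerically. We know of no earlier proof of this phenomenon. Theorem 6 gives one in every dimension, and Theorem 5 applies it to maximum score.

Our limit theory also has relatives. Pananjady and Foster (2021) study estimation in single-index models with a strong signal. Normal and cube-root components occur together in the multiway arrays of Chiang and Rafi (2026). Cattaneo, Crump and Jansson (2014) found that the bootstrap triples the variance of the degenerate part of an average derivative estimator, and the same factor appears below.

Section 2 states the results and Section 3 gives examples. Section 4 concludes. All proofs are in the Appendix.

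## 2 Asymptotic Theory with a Varying Noise Level

### 2.1 The Model and the Limit Distributions

Write $X=(W',X^{d+1})'$ with $W\in\mathbb R^d$, and let $V=W'\theta_0+X^{d+1}$ be the true index.

**Assumption 1** *$E|W|^3<\infty$ and $\operatorname{Var}(W)$ is positive definite. Given $W=w$, the index $V$ has a positive continuous density $f(\cdot|w)$, and*

$$\sup_w\sum_{j\in\mathbb Z}\ \sup_{j\le v\le j+1}f(v|w)<\infty.$$

**Assumption 2** *The error is independent of $X$, and $E|\varepsilon|<\infty$. It has an absolutely continuous density $g$, whose derivative satisfies $\int(1+|e|)|\dot g(e)|\,de<\infty$.*

The density condition in Assumption 1 holds, for example, if $X^{d+1}$ is normal and independent of $W$. The vector $W$ may be discrete. Assumption 2 covers normal, logistic and Laplace errors.

The link matters only through how finely it resolves the index. For an interval $J$ and $t\ge0$, define

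$$\nu_D(t;J)=\operatorname{Leb}\{v\in J: D(v+t)>D(v)\},\qquad \nu_D(t)=\sup_{|J|=1}\nu_D(t;J).$$

**Assumption 3** *$\sigma\in[0,1]$, and $D$ belongs to a class $\mathcal D$ of nonconstant nondecreasing functions. There are a bounded interval $I$ and $c_0>0$ such that $\nu_D(t;I)\ge c_0\nu_D(t)$ for all $D\in\mathcal D$ and $0<t\le1$.*

This says that the link is not much finer far out in the tails than it is on $I$. With $I=[-1,1]$ and $c_0=1$, a single class contains all strictly increasing functions, $\max(x,0)$, $\mathbf 1\{x>0\}$, and $\lfloor x/\eta\rfloor$ for every $\eta\in(0,1]$.

The laws of $X$ and $\varepsilon$ and the value $\theta_0$ are fixed. Limits are taken along arbitrary sequences $(D,\sigma)=(D_n,\sigma_n)$ satisfying Assumption 3. Write $\nu=\nu_D$ and set

$$q=\nu(\sigma),\qquad N_n=n^2\sigma q,\qquad \rho_n=\frac{n\sigma^2}{q},$$

with $\rho_n=0$ if $\sigma=0$. Informally, $q$ is the fraction of outcomes that the noise can change, and $N_n$ is the number of pairs whose order it can reverse. We always have $\sigma\le q\le1$, so $N_n\ge\rho_n^2$.

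If $N_n\ge1$, define

$$a_n=\frac{\sigma}{\sqrt{nq}},\qquad b_n=\sigma N_n^{-1/3},\qquad r_n=\max(a_n,b_n),$$

and note that $a_n/b_n=\rho_n^{1/6}$. If $N_n<1$, define $r_n=\inf\{R>0:n^2R\nu(R)\ge1\}$. In both cases put $s_n=\max(1,n\sigma,N_n^{1/3})$.

Let $\hat G_n$ be the criterion (2) computed from $n$ draws with replacement from the sample, and let $\hat P$ denote probability given the sample. Let $\Theta_n$ and $\hat\Theta_n$ be the sets of maximizers of $G_n$ and $\hat G_n$ over $\mathbb R^d$. The estimators $\theta_n$ and $\hat\theta_n$ are any measurable points of the closed convex hulls of these sets.

By a *Brownian field* we mean a continuous centered Gaussian process on $\mathbb R^d$ with $B(0)=0$ and

$$E\{B(t_1)-B(t_2)\}^2=\int|x'(t_1-t_2)|\,\mu(dx),$$

where $\mu$ is a finite measure and $\int xx'\mu(dx)$ is finite and positive definite.

**Theorem 1** *Let Assumptions 1–3 hold.*

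*(a) Both $\theta_n-\theta_0$ and $\hat\theta_n-\theta_0$ are $O_p(r_n)$.*

*(b) Suppose $N_n\to\infty$, and let $\hat\theta_n^1,\hat\theta_n^2,\dots$ be conditionally independent bootstrap replicates. Every subsequence has a further subsequence along which $a_n/r_n\to a$, $b_n/r_n\to b$ and, for each $k$,*

$$r_n^{-1}\big(\theta_n-\theta_0,\hat\theta_n^1-\theta_0,\dots,\hat\theta_n^k-\theta_0\big)\Rightarrow(T,T^1,\dots,T^k).$$

*Here $T$ and $T^j$ are the unique maximizers of*

$$\begin{aligned}\mathbb Z(t)&=-\tfrac12t'At+a\,t'\xi+b^{3/2}B(t),\\ \mathbb Z^j(t)&=\mathbb Z(t)+a\,t'\xi^j+\sqrt3\,b^{3/2}B^j(t).\end{aligned} \tag{3}$$

*The vectors $\xi,\xi^j$ are $N(0,\Sigma)$, the processes $B,B^j$ are copies of a Brownian field, and all of these are independent. The matrices $A$ and $\Sigma$ are positive definite.*

*(c) The limit $T$ is distributed as $aA^{-1}\xi+b\zeta$, where $\zeta=\arg\max_t\{B(t)-\frac12t'At\}$. It is normal if and only if $b=0$.*

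Subsequences are needed because $(D_n,\sigma_n)$ need not settle down. Section 3.1 gives $A$, $\Sigma$ and $B$ explicitly for strictly increasing links.

### 2.2 Consistency of the Bootstrap

Fix $\gamma\ne0$, and let $\gamma'\theta_0$ be the parameter of interest.

When $N_n$ is bounded, the choice among maximizers matters. Call the selection *equivariant* if $\theta_n=\mathcal R(\Theta_n)$ and $\hat\theta_n=\mathcal R(\hat\Theta_n)$, where $\mathcal R(\Theta+y)=\mathcal R(\Theta)+y$ for bounded sets $\Theta$. The sets of maximizers are open, so the centroid is an example.

**Theorem 2** *Let Assumptions 1–3 hold, and let the selection be equivariant. Then*

$$\sup_x\Big|\hat P\{\gamma'(\hat\theta_n-\theta_n)\le x\}-P\{\gamma'(\theta_n-\theta_0)\le x\}\Big|\to^p0 \tag{4}$$

*if and only if $\rho_n\to\infty$. If $N_n\to\infty$, the equivalence holds for every selection.*

The bootstrap fails in two different ways. If $\rho_n$ is bounded and $N_n\to\infty$, it misrepresents the cube-root component. If $N_n$ is bounded, a bounded number of observations determines the estimate, and the bootstrap distribution has atoms of nonvanishing mass.

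### 2.3 Coverage of Percentile Intervals

Fix $\alpha\in(0,1/2)$. Efron's percentile interval of nominal level $1-2\alpha$ is $[L_n,U_n]$, where

$$L_n=\inf\{x:\hat P(\gamma'\hat\theta_n\le x)\ge\alpha\},\qquad U_n=\sup\{x:\hat P(\gamma'\hat\theta_n\ge x)\ge\alpha\}. \tag{5}$$

For an arbitrary selection, this interval cannot be valid at all noise levels. If $\sigma=0$, every maximizer of $G_n$ also maximizes every $\hat G_n$. An optimizer started at the estimate may then never move, and the interval collapses to a point.

To handle this case, keep all parameters that come within $\kappa_n$ concordant pairs of the maximum:

$$\hat\Theta_n^+=\{\theta:\hat G_n(\theta)\ge\max\hat G_n-\kappa_n\}.$$

Define $L_n^+$ by (5) with $\inf_{\hat\Theta_n^+}\gamma'\theta$ in place of $\gamma'\hat\theta_n$, and define $U_n^+$ with $\sup_{\hat\Theta_n^+}\gamma'\theta$. Let $\Phi$ be the standard normal c.d.f.

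**Theorem 3** *Let Assumptions 1–3 hold.*

*(a) If $N_n\to\infty$, then $U_n-L_n=O_p(r_n)$ and*

$$\limsup_nP\{\gamma'\theta_0<L_n\}\le\alpha,\qquad\limsup_nP\{\gamma'\theta_0>U_n\}\le\alpha.$$

*If also $\rho_n\to\infty$, both probabilities converge to $\alpha$. If also $\rho_n\to0$, both bounds improve to $\Phi(\sqrt3\,\Phi^{-1}(\alpha))$.*

*(b) If $\kappa_n\to\infty$ and $\kappa_n=o(n)$, then*

$$\lim_{n\to\infty}\ \inf_{D\in\mathcal D}\ \inf_{0\le\sigma\le1}P\{L_n^+\le\gamma'\theta_0\le U_n^+\}=1-2\alpha.$$

*Along every sequence, $U_n^+-L_n^+=O_p\{r_n(1+\kappa_n/s_n)\}$. If $\kappa_n=o(s_n)$, all conclusions of (a) hold for $[L_n^+,U_n^+]$.*

The sequence $\kappa_n$ may grow arbitrarily slowly. Since $s_n\ge N_n^{1/3}$, the enlargement is asymptotically immaterial once $N_n\gg\kappa_n^3$.

The recentered interval is $[2\gamma'\theta_n-U_n,\,2\gamma'\theta_n-L_n]$. It has the same length as Efron's interval, but not the same guarantee.

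**Theorem 4** *Let Assumptions 1–3 hold with $d=1$, and suppose $N_n\to\infty$ and $\rho_n\to0$. For all sufficiently small $\alpha$, the probability that the recentered interval misses $\gamma'\theta_0$ has lower limit at least $\alpha^{3/4}$, which exceeds $2\alpha$.*

## 3 Examples

### 3.1 Continuous, Binary and Rounded Outcomes

If $D$ is strictly increasing, then $q=1$ for $\sigma>0$. Hence $\rho_n=n\sigma^2$, $N_n=n^2\sigma$ and

$$r_n\asymp\sigma n^{-1/2}+(\sigma/n)^{2/3}+n^{-2}.$$

This gives the table in Section 1. Let $f_V$ be the density of $V$. The formulas in the proof of Lemma 9 reduce to

$$A=2\Big(\int g^2\Big)E[f_V(V)\operatorname{Var}(W|V)],\qquad\Sigma=\tfrac13E[f_V(V)^2\operatorname{Var}(W|V)],$$

$$\operatorname{Var}B(t)=\tfrac12E\big[|(W_1-W_2)'t|\,f(V_1|W_2)\big].$$

None of these depends on $D$ or $\sigma$. The censored link $\max(x,0)$ has the same rates and thresholds.

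In the binary model $q=\sigma$, so $\rho_n=n\sigma$, $N_n=(n\sigma)^2$ and $r_n\asymp(\sigma/n)^{1/2}+n^{-1}$. There is no cube-root range. The bootstrap passes directly from consistency to a distribution with atoms, which agrees with the point mass that Subbotin reported.

For $D(x)=\lfloor x/\eta\rfloor$ we have $q\asymp\min(1,\sigma/\eta)$. The condition in Theorem 2 becomes $n\sigma\max(\sigma,\eta)\to\infty$, which interpolates between the two previous cases.

### 3.2 Maximum Score

In this subsection, let $Y=\mathbf 1\{V+\varepsilon>0\}$, where $\varepsilon$ may depend on $X$. The estimator of Manski (1975) maximizes $\sum_i(2Y_i-1)\mathbf 1\{X_i'\beta>0\}$. Define $L_n$ and $U_n$ by (5), using the ordinary bootstrap of this estimator.

**Theorem 5** *Let Assumption 1 hold and let $P(\varepsilon>0|X)=1/2$. Suppose that, for a positive definite matrix $A$,*

$$E\big[(2Y-1)(\mathbf 1\{V+W'\delta>0\}-\mathbf 1\{V>0\})\big]=-\tfrac12\delta'A\delta+o(|\delta|^2). \tag{6}$$

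*Then $U_n-L_n=O_p(n^{-1/3})$, and each of $P\{\gamma'\theta_0<L_n\}$ and $P\{\gamma'\theta_0>U_n\}$ has upper limit at most $\alpha$.*

## 4 Conclusion

Under our assumptions, the condition $n\sigma^2/\nu_D(\sigma)\to\infty$ determines whether the bootstrap estimates the distribution of an equivariant MRC estimator. Coverage of the percentile interval needs only $n^2\sigma\nu_D(\sigma)\to\infty$, and the enlarged interval needs neither condition. The cost is conservativeness. In the pure cube-root range, a nominal 95% interval has limiting coverage above 99.9%.

We have not derived the limit law when $N_n$ is bounded, and we do not know whether Theorem 3(b) holds with $\kappa_n=0$. Rank estimators based on U-processes of order three or more are not covered.

## 5 Appendix

Section 5.1 collects the tools, Section 5.2 proves Theorems 1–5, and Section 5.3 gives a weighted maximal inequality. Positive constants $c,C$ may change from line to line and do not depend on $n$, $D$ or $\sigma$. We abbreviate van der Vaart and Wellner (1996) as VW.

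### 5.1 Main Tools of Proof

#### 5.1.1 A Gaussian Inequality for Percentiles

For $z\in C(\mathbb R^d)$, let $\check z(t)=z(-t)$. Call a process *reflection invariant* if this map preserves its law. Define the Borel set

$$\mathcal E=\Big\{z:\sup_{\gamma't\le0}z(t)\ge\sup_{\gamma't\ge0}z(t)\Big\}.$$

**Theorem 6** *Let $\mathbb Z$ and $\mathbb G^*$ be independent, continuous, reflection invariant processes on $\mathbb R^d$, with $\mathbb Z$ Gaussian. Suppose $\mathbb G^*$ is distributed as $\lambda\mathbb G+\mathbb H$, where $\lambda>0$, $\mathbb G$ is a copy of $\mathbb Z-E\mathbb Z$, and $\mathbb H$ is a continuous process independent of $\mathbb G$. Put $\Pi(z)=P\{z+\mathbb G^*\in\mathcal E\}$. Then, for $0<\alpha<1/2$,*

$$P\{\Pi(\mathbb Z)\le\alpha\}\le\Phi\big(\lambda\Phi^{-1}(\alpha)\big).$$

**Proof.** For every $z$, at least one of $z$ and $\check z$ lies in $\mathcal E$. Reflection invariance of $\mathbb G^*$ therefore gives $\Pi(z)+\Pi(\check z)\ge1$. The events $\{\Pi(\mathbb Z)<1/2\}$ and $\{\Pi(\check{\mathbb Z})<1/2\}$ are thus disjoint. They are also equally likely, so

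$$P\{\Pi(\mathbb Z)<1/2\}\le1/2. \tag{7}$$

Let $\mathcal K$ be the unit ball of the Cameron–Martin space of $\mathbb G$. Fix $z$, and put $\varphi(y)=P\{z+\lambda y+\mathbb H\in\mathcal E\}$. Then $\Pi(z+h)=E\varphi(\mathbb G+h/\lambda)$. View $\varphi$ as a randomized test of the law of $\mathbb G$ against its shift by $h/\lambda$. The Neyman–Pearson lemma gives

$$\Pi(z+h)\le\Phi\big(\Phi^{-1}(\Pi(z))+x/\lambda\big)\qquad\text{for }h\in x\mathcal K. \tag{8}$$

Let $\mathcal A=\{z:\Pi(z)\le\alpha\}$ and $0<x<-\lambda\Phi^{-1}(\alpha)$. By (8), $\mathcal A+x\mathcal K\subset\{\Pi<1/2\}$. The Gaussian isoperimetric inequality (Borell (1975)) states that the inner probability of $\{\mathbb Z\in\mathcal A+x\mathcal K\}$ is at least $\Phi(\Phi^{-1}(P\{\mathbb Z\in\mathcal A\})+x)$. With (7), this gives $P\{\mathbb Z\in\mathcal A\}\le\Phi(-x)$. Now let $x$ increase to $-\lambda\Phi^{-1}(\alpha)$. ■

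Inequality (8) is a known property of Gaussian smoothing. See Bakry and Ledoux (1996), and Cohen, Rosenfeld and Kolter (2019) for the testing argument.

#### 5.1.2 The Limit Process

**Lemma 7** *Let $\mathbb Z$ be as in (3), for any $a,b\ge0$. Almost surely, $\mathbb Z(t)\to-\infty$ as $|t|\to\infty$, and $\mathbb Z$ has a unique maximizer. This maximizer is distributed as $aA^{-1}\xi+b\zeta$. Moreover, $P\{|\zeta|>x\}\le Ce^{-cx^3}$, and $\gamma'\zeta$ has no atoms.*

**Proof.** The field $B$ has stationary increments, and $B(x\,\cdot)$ is distributed as $x^{1/2}B$. Gaussian concentration gives

$$P\Big\{\sup_{|t|\le2x}B(t)\ge cx^2\Big\}\le Ce^{-c'x^3}.$$

Summing over dyadic shells proves the divergence and the tail bound.

A continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space almost surely has at most one maximizer (Kim and Pollard (1990), Lemma 2.6). This gives uniqueness if $b>0$, and the case $b=0$ is trivial. To identify the law, condition on $\xi$, complete the square, and substitute $t=aA^{-1}\xi+bu$.

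For the last claim we use a shift argument, in the spirit of Cattaneo et al. (2025). Represent $B(t)$ as the integral of $\mathbf 1\{u<x't\}-\mathbf 1\{u<0\}$ against a white noise with control measure $\mu(dx)\,du$. For $|t|\le K$, the inner product of this function with $(x'y)\mathbf 1\{|x|\le L,|u|\le KL\}$ equals

$$t'\Big(\int_{|x|\le L}xx'\,d\mu\Big)y.$$

The matrix is invertible for large $L$. Hence, on the ball $\{|t|\le K\}$, adding a linear function to $B$ gives an equivalent law.

Suppose that $P\{\gamma'\zeta=x_0,\ |\zeta|\le K-1\}>0$. For $|y|\le1$, the maximizer of $B(t)+t'Ay-\frac12t'At$ is distributed as $y+\zeta$. By equivalence, the maximizer of $B(t)-\frac12t'At$ over the ball lies in the hyperplane $\{\gamma't=x_0+\gamma'y\}$ with positive probability. There are uncountably many disjoint hyperplanes of this form, which is a contradiction. ■

#### 5.1.3 The Hoeffding Decomposition and Moment Bounds

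Let $Z_i=(X_i,\varepsilon_i)$, $W_{12}=W_1-W_2$, $V_{12}=V_1-V_2$ and $S(x,y)=\operatorname{sgn}(D(x)-D(y))$. Let $h_\delta(Z_1,Z_2)$ be the contribution of the pair $\{1,2\}$ to $G_n(\theta_0+\delta)-G_n(\theta_0)$. For each $\delta$, almost surely,

$$h_\delta=S(V_1+\sigma\varepsilon_1,V_2+\sigma\varepsilon_2)\big[\mathbf 1\{V_2-V_1<W_{12}'\delta\}-\mathbf 1\{V_2-V_1<0\}\big]. \tag{9}$$

Up to a fixed function, $h_\delta$ is the indicator of a half-space in the variable $\operatorname{sgn}(Y_1-Y_2)(X_1-X_2)$. These kernels therefore form a VC-subgraph class whose index depends only on $d$. For $|\delta_1-\delta|\le R$,

$$|h_{\delta_1}-h_\delta|\le H_{\delta,R}:=\mathbf 1\{Y_1\ne Y_2\}\mathbf 1\{|V_{12}+W_{12}'\delta|\le R|W_{12}|\}.$$

Write $Ph$ for integration over the second argument and $P^2h$ for integration over both. Put

$$\tau_\delta=Ph_\delta,\qquad Q(\delta)=P^2h_\delta,\qquad\tilde h(z_1,z_2)=h(z_1,z_2)-Ph(z_1)-Ph(z_2)+P^2h.$$

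If observation $i$ is drawn $M_i$ times, then $\hat G_n(\theta_0+\delta)-\hat G_n(\theta_0)=\sum_{i<j}M_iM_jh_\delta(Z_i,Z_j)$. This equals

$$\tfrac12\Big(n^2-\sum_iM_i^2\Big)Q(\delta)+\sum_iM_i(n-M_i)\{\tau_\delta(Z_i)-Q(\delta)\}+\sum_{i<j}M_iM_j\tilde h_\delta(Z_i,Z_j). \tag{10}$$

The sample criterion is the case $M_i\equiv1$. We call the first term the *drift* and the sum of the other two the *noise*.

The function $\nu$ is nondecreasing and subadditive. Since $D$ is nonconstant, there is a point $x_0$ such that $D(x)<D(y)$ whenever $x<x_0<y$. Consequently,

$$\min(t,1)\le\nu(t)\le1,\qquad\nu(xt)\le(1+x)\nu(t). \tag{11}$$

Splitting the line into unit intervals and using Assumption 1 gives

$$\int f(v|w)\,|S(v+x,v+y)|\,dv\le C\nu(|x-y|). \tag{12}$$

Finally, define

$$\Psi(R)=n^2R^2\,\frac{\nu(\sigma\vee R)}{\sigma\vee R}.$$

Then $\Psi(R)/R$ is nondecreasing, $\Psi(2R)\le8\Psi(R)$, and $s_n/8\le\Psi(r_n)\le8s_n$. Also $r_n\le n^{-1/2}$. If $N_n\ge1$, then $r_n\le\sigma N_n^{-1/4}$ and $s_n=n^2r_n^2q/\sigma$.

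**Lemma 8** *(a) If $\bar R\ge\max(\sigma,|\delta|,R)$, then*

$$E[H_{\delta,R}|W_1,W_2]\le CR\nu(\bar R)(1+|W_{12}|)^2,\qquad E[H_{\delta,R}|Z_1,W_2]\le CR|W_{12}|.$$

*In particular, $P^2H_{\delta,R}\le CR\nu(\bar R)$ and $P(PH_{\delta,R})^2\le CR^2\nu(\bar R)$.*

*(b) For all $\delta\ne0$, $\ n^2Q(\delta)\le-c\,\Psi(|\delta|\wedge1)$.*

**Proof.** (a) Put $V_2=V_1+u$. On $\{H_{\delta,R}=1\}$, the variable $u$ lies in an interval of length $2R|W_{12}|$, and $|u|\le2\bar R|W_{12}|$. Boundedness of $f$ gives the second inequality. For the first, also integrate over $V_1$ using (12), and note from (11) that

$$E\nu\big(|u|+\sigma|\varepsilon_1-\varepsilon_2|\big)\le C(1+|W_{12}|)\nu(\bar R).$$

The last two bounds follow because $E|W|^3<\infty$.

(b) Let $m(v,u)=ES(v+u+\sigma\varepsilon_2,v+\sigma\varepsilon_1)$. This function is nondecreasing in $u$ and vanishes at $u=0$. By (9),

$$-Q(\delta)=E\int f(v|W_1)\int_0^{W_{12}'\delta}m(v,u)f(v+u|W_2)\,du\,dv, \tag{13}$$

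and the inner integral is nonnegative.

Since $g$ is continuous, there are $K$ and $c_1\in(0,1)$ such that $P\{|\varepsilon_1|\le K,\ \varepsilon_2-\varepsilon_1\in dx\}\ge c\,dx$ on $[-c_1,c_1]$. Let $I_1=I+[-K,K]$ and $\ell=c_1\sigma$. For $\sigma,u>0$, subtract $m(v,0)=0$ and substitute $y=v+\sigma\varepsilon_1$. This gives

$$\int_{I_1}m(v,u)\,dv\ge\frac c\sigma\int_I\int_{-\ell}^{\ell}\big[S(y+x+u,y)-S(y+x,y)\big]\,dx\,dy,$$

where the integrand is nonnegative. If $u\le\ell$, the inner integral equals

$$\int_0^u\big[S(y+\ell+x,y)-S(y-\ell+x,y)\big]dx\ge uS(y+\ell,y).$$

If $u>\ell$, its part over $[-\ell/2,0]$ is at least $(\ell/2)S(y+u/2,y)$. Assumption 3 and (11) now yield

$$\int_{I_1}m(v,u)\,dv\ge c\,u\,\frac{\nu(\sigma\vee u)}{\sigma\vee u},\qquad0<u\le1. \tag{14}$$

For $\sigma=0$, (14) follows directly from Assumption 3.

Let $\mathcal W$ be the set of $w$ such that $|w|\le L$ and $f(\cdot|w)\ge1/L$ on $I_1+[0,1]$. Choose $L$ so large that $\operatorname{Var}(W|W\in\mathcal W)$ is positive definite. On $\mathcal W^2$, the vector $W_{12}$ is bounded and symmetric. Hence, for some $c_2\in(0,1)$ and all unit vectors $e$,

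$$P\{W_1,W_2\in\mathcal W,\ W_{12}'e\ge c_2\}\ge c_2.$$

Restrict (13) to this event, with $e=\delta/|\delta|$. Then integrate (14) over $u$ between $c_2(|\delta|\wedge1)/2$ and $c_2(|\delta|\wedge1)$. ■

#### 5.1.4 Local Expansions

**Lemma 9** *Suppose $N_n\to\infty$, and write $r=r_n$. Every subsequence has a further subsequence along which*

$$\frac{\sigma Q(rt)}{2r^2q}\to-\tfrac12t'At,\qquad\frac{P(\tau_{rt_1}\tau_{rt_2})}{r^2q}\to t_1'\Sigma t_2,\qquad\frac{P^2(h_{rt_1}h_{rt_2})}{2rq}\to EB(t_1)B(t_2).$$

*The first limit is uniform on compact sets. The matrices $A$ and $\Sigma$ are positive definite, and $B$ is a Brownian field.*

**Proof.** We have $r/\sigma\to0$. For a function $\chi$, define $\|\chi\|=\int(1+|e|)|\chi(e)|\,de$ and

$$\phi[\chi]=\int S(V_1+\sigma\varepsilon_1,V_1+\sigma e)\chi(e)\,de.$$

Define $\bar\phi[\chi]$ in the same way, with $|S|$ in place of $S$. By (11) and (12),

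$$E\big(|\phi[\chi]|+|\bar\phi[\chi]|\ \big|\ W_1\big)\le Cq\|\chi\|. \tag{15}$$

Let $g_x=g(\cdot-x)$. Assumption 2 gives $\|g_x-g\|\le C|x|$ for all $x$, and $\|g_x-g+x\dot g\|=o(|x|)$ as $x\to0$. Each $f(\cdot|w)$ is uniformly continuous. Thus $\omega(u|w)=\sup_v|f(v+u|w)-f(v|w)|$ is bounded and tends to zero with $u$.

*The linear term.* By (9),

$$\tau_{rt}(Z_1)=E\Big[\int_0^{rW_{12}'t}\phi[g_{u/\sigma}]\,f(V_1+u|W_2)\,du\ \Big|\ Z_1\Big]. \tag{16}$$

Replace the integrand by its value at $u=0$. By (15), the mean absolute error given $(W_1,W_2)$ is at most $Cq\{|u|/\sigma+\omega(u|W_2)\}$. Put

$$\psi(Z_1)=\phi[g]\,E[W_{12}f(V_1|W_2)|Z_1].$$

Since $|\tau_{rt}-rt'\psi|\le Cr|t|(1+|W_1|)$, dominated convergence gives

$$P(\tau_{rt}-rt'\psi)^2\le Cr|t|\,E\big[(1+|W_1|)\,|\tau_{rt}-rt'\psi|\big]=o(r^2q).$$

The matrices $\Sigma_n=q^{-1}P\psi\psi'$ are bounded, by (15).

*The degenerate term.* Let $\Lambda(x,y)=(|x|+|y|-|x-y|)/2$. This is the length of the overlap of the intervals from $0$ to $x$ and from $0$ to $y$. The same replacement, with $\bar\phi$ in place of $\phi$, gives

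$$P^2(h_{rt_1}h_{rt_2})=rq\,E\big[\Lambda(W_{12}'t_1,W_{12}'t_2)\,w_n\big]+o(rq),$$

where $w_n=q^{-1}E(\bar\phi[g]f(V_1|W_2)\,|\,W_1,W_2)$ lies in $[0,C]$.

*The drift.* Antisymmetry gives $E(\phi[g]|X_1)=0$. In the expectation of (16) we may therefore replace $g_{u/\sigma}$ by $g_{u/\sigma}-g$. With $x=u/\sigma$, replace the resulting integrand by $-x\phi[\dot g]f(V_1|W_2)$. The conditional mean error is at most

$$Cq\big\{\|g_x-g+x\dot g\|+|x|\,\omega(u|W_2)\big\}.$$

Dominated convergence gives, uniformly on compact sets,

$$Q(rt)=-\frac{r^2q}{\sigma}\{t'A_nt+o(1)\},\qquad A_n=\frac1{2q}E\big[W_{12}W_{12}'\,\phi[\dot g]\,f(V_1|W_2)\big].$$

The matrices $A_n$ are bounded.

*The limits.* Choose a subsequence along which $A_n\to A$, $\Sigma_n\to\Sigma$, and $w_n\to w_\infty$ in the weak-star topology of $L_\infty$. Let $\mu$ be the image of $\frac12w_\infty\,dP^2$ under $W_{12}$. The three limits follow, and $A$ is positive definite by Lemma 8(b).

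It remains to check that $\mu$ and $\Sigma$ are nondegenerate. Let $p(v)=E(\bar\phi[g]\,|\,V_1=v)$. The substitution used for (14) gives

$$\int_{I_1}p(v)\,dv\ge c\,\nu_D(c_1\sigma/2;I)\ge cq.$$

Hence $w_n\ge c$ on $\mathcal W^2$, and $\int xx'd\mu$ is positive definite.

Let $p_y$ be the masses of the atoms of $Y$ given $V=v$. Then $p(v)=1-\sum p_y^2$, and the variance formula for midranks gives

$$E(\phi[g]^2|V_1=v)=\tfrac13\Big(1-\sum p_y^3\Big)\ge\tfrac13p(v).$$

Also $\psi=\phi[g]f_V(V_1)\{W_1-E(W_1|V_1)\}$. Restricting the expectation to $V_1\in I_1$ and $W_1\in\mathcal W$ gives $t'\Sigma_nt\ge c|t|^2$. ■

### 5.2 Proofs of the Theorems

#### 5.2.1 The Rate of Convergence

We prove a stronger form of Theorem 1(a). For $0\le\kappa=o(n)$ and large $K$,

$$\limsup_nP\Big\{\hat G_n(\theta_0+\delta)\ge\hat G_n(\theta_0)-\kappa\ \text{ for some }|\delta|>Kr_n(1+\kappa/s_n)\Big\}\le CK^{-1/4}. \tag{17}$$

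The same argument gives this bound for $G_n$.

The weights are independent of the data, and $n^{-1}\sum M_i^4\to^p15$. We may therefore condition on weights with $\sum M_i^4\le16n$. By Lemma 8(a) and Lemma 10 in Section 5.3, the expected supremum of the absolute noise in (10) over $|\delta|\le R$ is at most

$$C\big\{n^{3/2}R\,\nu(\sigma\vee R)^{1/2}+nR^{1/2}\nu(\sigma\vee R)^{1/2}\big\}. \tag{18}$$

Let $r_n\le R\le1$. If $R\le\sigma$, the ratio of (18) to $\Psi(R)$ is $C\{a_n/R+(b_n/R)^{3/2}\}$. If $R>\sigma$, then $R\le\nu(R)$ shows that (18) is at most $C\{\Psi(R)^{3/4}+\Psi(R)^{1/2}\}$, while $\Psi(R)\ge R/(8r_n)$. In both cases the ratio is at most $C(r_n/R)^{1/4}$.

On the shell $R/2<|\delta|\le R$, the drift is at most $-c\Psi(R)$ by Lemma 8(b). If $R\ge Kr_n(1+\kappa/s_n)$, then $\Psi(R)\ge K\kappa/8$, so $\kappa\le c\Psi(R)/2$ for large $K$. By Markov's inequality, the shell contributes probability at most $C(r_n/R)^{1/4}$. These terms sum to at most $CK^{-1/4}$ over dyadic $R$.

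For $|\delta|>1$, the drift is at most $-cn^2$. The noise is uniformly $O_p(n^{3/2})$, by Lemma 10 with envelope one. This proves (17). ■

#### 5.2.2 The Limit Distributions

Suppose $N_n\to\infty$. Take a subsequence as in Lemma 9 along which $a_n/r$ and $b_n/r$ also converge. From the definitions,

$$n^3r^2q=s_n^2(a_n/r)^2,\qquad n^2rq=s_n^2(b_n/r)^3,\qquad\frac{1+nr}{s_n}\le N_n^{-1/3}+N_n^{-1/4}\to0. \tag{19}$$

Let $M^0\equiv1$, and let $M^1,\dots,M^k$ be independent bootstrap weight vectors. We show that the processes

$$\mathbb Z_n^l(t)=s_n^{-1}\sum_{i<j}M_i^lM_j^l\,h_{rt}(Z_i,Z_j),\qquad l=0,\dots,k,$$

converge jointly to those in (3), uniformly on compact sets. Their drifts converge by Lemma 9.

*Step 1: Poisson weights.* Couple each bootstrap vector $M$ with i.i.d. Poisson(1) weights $\tilde M$, by using a Poisson($n$) number of draws from the same sequence. Then $\sum(M_i-\tilde M_i)^2=O_p(n^{1/2})$. The numbers $c_{ij}=M_iM_j-\tilde M_i\tilde M_j$ therefore satisfy $\sum c_{ij}^2=o_p(n^2)$.

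Given the weights, $\sum c_{ij}h_{rt}(Z_i,Z_j)$ has mean $o_p(n^2)Q(rt)=o_p(s_n)$. Its variance is at most

$$C\sum c_{ij}^2\,\big(P^2h_{rt}^2+nP\tau_{rt}^2\big)=o_p(s_n^2).$$

For finite-dimensional convergence we may thus use Poisson weights and regard them as part of the i.i.d. observations.

*Step 2: Covariances.* Let $e_{lm}=EM_1^lM_1^m$. This is $2$ if $l=m\ge1$, and $1$ otherwise. The covariance formula for U-statistics gives

$$\operatorname{Cov}\big(\mathbb Z_n^l(t_1),\mathbb Z_n^m(t_2)\big)=s_n^{-2}\Big\{e_{lm}n^3P(\tau_{rt_1}\tau_{rt_2})+e_{lm}^2\frac{n^2}2P^2(h_{rt_1}h_{rt_2})\Big\}+o(1).$$

By Lemma 9 and (19), this converges to

$$e_{lm}a^2t_1'\Sigma t_2+e_{lm}^2b^3EB(t_1)B(t_2),$$

which is the covariance in (3).

*Step 3: Normality.* We use cumulants; compare Jammalamadaka and Janson (1986). A linear combination of finitely many values $s_n\mathbb Z_n^l(t)$ has the form $\sum_{i<j}F_{ij}$. Delete the terms in which either observation has a weight, or a value of $|W|$, above $L$. By the conditional bounds in Lemma 8(a), the deleted sum has variance at most

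$$\epsilon_L(n^2rq+n^3r^2q)\le2\epsilon_Ls_n^2,$$

where $\epsilon_L\to0$ as $L\to\infty$. It therefore suffices to treat the centered truncated sum.

The truncated $F_{ij}$ are bounded. Each is nonzero with probability $O(rq)$, and with conditional probability $O(r)$ given either of its observations. A joint cumulant of $p$ such variables vanishes unless their index pairs form a connected graph, which then has $v\le p+1$ vertices.

Choose a spanning tree of this graph. The cumulant is a linear combination of products of moments, and the tree edges within each moment form a forest. Integrating out leaves one at a time bounds each product by $O(qr^{v-1})$. For $p\ge3$, the $p$th cumulant of the sum is therefore of order at most

$$\sum_{v=2}^{p+1}n^vqr^{v-1}=O\big(n^2rq(1+nr)^{p-1}\big)=O\big(s_n^2(1+nr)^{p-2}\big)=o(s_n^p).$$

This proves finite-dimensional convergence.

*Step 4: Tightness.* Return to multinomial weights, and condition on $\sum M_i^4\le16n$. Cover $\{|t|\le K\}$ by $L\le(CK/\eta)^d$ balls of radius $\eta<1$ with centers $t_l$ in this set. Put $H_l=H_{rt_l,r\eta}$. Constants in this step may depend on $K$.

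By Lemma 8(a),

$$(PH_l)^2\le C\eta r(1+|W|)\,PH_{0,(K+1)r}.$$

Hence $E\max_l\sum_in^2M_i^2(PH_l)^2(Z_i)\le C\eta n^3r^2q$.

Let $(Z_j')$ be an independent copy of the sample. The sum $\sum_{i<j}M_i^2M_j^2H_l(Z_i,Z_j')$ has mean at most $C\eta n^2rq$ and variance at most $C(n^2rq+n^3r^2q)$. This variance is $o((n^2rq)^2)$, because $n^2rq\ge N_n^{2/3}$ and $nq\ge N_n^{1/2}$. The expected maximum of these sums over $l$ is thus at most $(C\eta+o(1))n^2rq$.

By Lemma 10 and (19), the largest oscillation of the normalized noise within a ball has expectation at most $C\eta^{1/2}\log(2L)+o(1)$. The first term tends to zero with $\eta$, which proves tightness (VW, Theorem 1.5.6).

*Step 5: Maximizers.* Lemma 7 applies to $\mathbb Z$ and to each $\mathbb Z^j$. By (17) and the argmax theorem (VW, Theorem 3.2.2), all rescaled points within $o(s_n)$ of the maxima of the criteria converge jointly to the unique maximizers. The rescaled sets of such points therefore shrink to single points, as do their convex hulls. This proves Theorem 1(b). It also shows that the rescaled set $\hat\Theta_n^+$ has the same limit as $\hat\theta_n$ when $\kappa_n=o(s_n)$.

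The representation in Theorem 1(c) is in Lemma 7. If $b>0$ and $T$ were normal, Cramér's decomposition theorem would make $\gamma'\zeta$ normal or constant. The tail bound and the absence of atoms exclude both. ■

#### 5.2.3 Proof of Theorem 2

*Sufficiency.* If $\rho_n\to\infty$, then $N_n\to\infty$, and every subsequential limit has $a=1$ and $b=0$. The differences $T^1-T$ and $T^2-T$ are then independent copies of the normal vector $T$. Computing first and second moments shows that the rescaled bootstrap c.d.f. converges in probability to the c.d.f. of $\gamma'T$ at each point. That c.d.f. is continuous, so (4) follows.

If $\rho_n\not\to\infty$, there is a subsequence along which either $N_n\to\infty$ and $b>0$, or $N_n$ is bounded.

*Necessity when $N_n\to\infty$.* We use a variance argument of the kind given by Kosorok (2008). If (4) held, then $\gamma'(T^1-T)$ would be independent of $\gamma'T$ and have the same law. This would give $\operatorname{Var}(\gamma'T^1)=2\operatorname{Var}(\gamma'T)$.

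However, $\mathbb Z^1$ has the law of $\mathbb Z$ with $(a,b)$ replaced by $(\sqrt2a,2^{2/3}b)$. Lemma 7 then gives

$$\operatorname{Var}(\gamma'T^1)-2\operatorname{Var}(\gamma'T)=(2^{4/3}-2)\,b^2\operatorname{Var}(\gamma'\zeta)>0.$$

*Necessity when $N_n$ is bounded.* Now $\sigma=O(r_n)$ and $s_n=O(1)$. For each $K$, Lemma 8(a) gives

$$E\sum_{i<j}H_{0,Kr_n}(Z_i,Z_j)=O(1). \tag{20}$$

By (17) and (20), we can choose $K$ and then $L$ so that, for large $n$, the following hold together with probability at least $0.9$:

- $\hat\Theta_n$ lies within $Kr_n$ of $\theta_0$;
- at most $L$ observations belong to the pairs counted in (20);
- each of these observations is drawn at most $L$ times.

On this event, $\hat\Theta_n$ is determined by the sample and by those multiplicities. Hence, with probability at least $0.8$, the bootstrap law of $\gamma'\hat\theta_n$ has an atom of mass at least $\frac12(L+1)^{-L}$.

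The sampling law has no comparable atom. Fix the $W_i$ and one of the finitely many weak orderings of the outcomes. Replacing each $X_i^{d+1}$ by $X_i^{d+1}-yW_i'\gamma$ translates $\Theta_n$ by $y\gamma$. Consider the set of vectors $(X_i^{d+1})_{i\le n}$ for which $\Theta_n$ is bounded and $\gamma'\theta_n=x$. By equivariance, it meets each line in the direction $(W_i'\gamma)_{i\le n}$ at most once, and it is empty if this direction is zero. It is therefore Lebesgue null.

Thus every atom of $\gamma'\theta_n$ has mass at most $P\{\Theta_n\text{ is unbounded}\}$, which tends to zero by (17). So (4) fails. ■

#### 5.2.4 Proof of Theorem 3

The length bounds follow from (17) and Markov's inequality, applied to the bootstrap probability of the event in (17). For coverage it suffices to treat the lower endpoint, since the upper one is obtained by replacing $\gamma$ with $-\gamma$.

(a) Let $\Pi_n=\hat P\{\gamma'\hat\theta_n\le\gamma'\theta_0\}$. Then $\gamma'\theta_0<L_n$ if and only if $\Pi_n<\alpha$.

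Take a subsequence as in Theorem 1(b). Since $\max(a,b)=1$, Lemma 7 shows that $\gamma'T^j$ has no atoms. Also, almost surely, $\gamma'T^j\le0$ if and only if $\mathbb Z^j\in\mathcal E$. For every $k$,

$$E\Pi_n^k=P\{\gamma'\hat\theta_n^j\le\gamma'\theta_0\text{ for all }j\le k\}\to P\{\gamma'T^j\le0\text{ for all }j\le k\}=E\,\Pi(\mathbb Z)^k,$$

where $\Pi$ is defined with $\mathbb G^*=\mathbb Z^1-\mathbb Z$. These variables are bounded, so $\Pi_n\Rightarrow\Pi(\mathbb Z)$. Consequently,

$$\limsup_nP\{\Pi_n<\alpha\}\le P\{\Pi(\mathbb Z)\le\alpha\}.$$

The means and covariances of $\mathbb Z$ and $\mathbb G^*$ are unchanged by $t\mapsto-t$, so both processes are reflection invariant. Moreover, $\mathbb G^*$ is distributed as a copy of $\mathbb Z-E\mathbb Z$ plus an independent copy of $\sqrt2\,b^{3/2}B$. Theorem 6 with $\lambda=1$ gives the bound $\alpha$.

If $\rho_n\to0$, then $a=0$, and Theorem 6 applies with $\lambda=\sqrt3$ and $\mathbb H=0$. If $\rho_n\to\infty$, then $b=0$, and $\Pi(\mathbb Z)=\Phi(-\gamma'T/\operatorname{sd}(\gamma'T))$ is uniform on $(0,1)$. Every subsequence has a further subsequence of the kind considered, so (a) follows.

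(b) Take any sequence $(D_n,\sigma_n)$. After passing to a subsequence, either $N_n\to\infty$ or $N_n$ is bounded. In the first case, $[L_n^+,U_n^+]$ contains $[L_n,U_n]$, and (a) applies.

In the second case, (17) shows that the following holds with probability arbitrarily close to one when $K$ is large:

$$\max\hat G_n-\hat G_n(\theta_0)\le\sum_{i<j}M_iM_jH_{0,Kr_n}(Z_i,Z_j).$$

The right-hand side is $O_p(1)$, by (20) and $EM_iM_j\le1$. Since $\kappa_n\to\infty$, we get $\hat P\{\theta_0\in\hat\Theta_n^+\}\to^p1$, and the coverage tends to one. The infimum of the coverage thus has lower limit at least $1-2\alpha$.

If $\kappa_n=o(s_n)$, then $s_n\to\infty$, and hence $N_n\to\infty$. By Step 5 of Section 5.2.2, the proof of (a) applies unchanged to the enlarged interval. In particular, $\sigma=1$ gives $s_n=\rho_n=n$, and the coverage tends to $1-2\alpha$. This identifies the limit of the infimum. ■

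#### 5.2.5 Proof of Theorem 4

Take $\gamma=1$, and pass to a subsequence as in Theorem 1(b). Here $a=0$. After a change of scale, $\mathbb Z(t)=B(t)-t^2/2$ and $\mathbb Z^1=\mathbb Z+\sqrt3B^1$, where $B$ and $B^1$ are standard two-sided Brownian motions.

The recentered interval misses $\theta_0$ if $\hat P\{\hat\theta_n-\theta_0\ge2(\theta_n-\theta_0)\}<\alpha$. Apply the moment argument of Section 5.2.4 jointly with $\theta_n$. For every $x>0$, the lower limit of the probability of a miss is then at least

$$P\big\{T>x,\ P(T^1\ge2x\,|\,\mathbb Z)<\alpha\big\}. \tag{21}$$

Choose $x$ so that $\alpha=e^{-x^3/4}$, and define

$$E_1=\Big\{\sup_{t\le0}\mathbb Z(t)\le\tfrac12,\ \sup_{0\le t\le x}|\mathbb Z(t)|\le\tfrac12\Big\},\qquad E_2=\{\mathbb Z(x+1)-\mathbb Z(x)>1\}.$$

On $E_1\cap E_2$ we have $T>x$. The Cameron–Martin formula and Jensen's inequality, applied on a symmetric set, give for large $x$

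$$P(E_1)\ge c\,e^{-x^3/6}\,P\Big\{\sup_{[0,x]}|B|\le\tfrac12\Big\}\ge e^{-x^3/6-Cx}.$$

Also $P(E_2)\ge e^{-Cx^2}$.

The event $\{T^1\ge2x\}$ implies the event $E_3$ that $\mathbb Z^1(x+u)\ge\mathbb Z^1(x)$ for some $u\ge x$. This increment equals $2\tilde B(u)-xu-u^2/2$ for a standard Brownian motion $\tilde B$. By time inversion,

$$P(E_3)\le P\Big\{\sup_{u\ge x}\tilde B(u)/u\ge\tfrac34x\Big\}\le e^{-9x^3/32}.$$

Markov's inequality gives $P\{P(E_3|\mathbb Z)\ge\alpha\}\le e^{-x^3/32}$.

Both $E_2$ and $P(E_3|\mathbb Z)$ depend only on the increments of $B$ after $x$, so they are jointly independent of $E_1$. As $\alpha\to0$, (21) is therefore at least

$$e^{-x^3/6-Cx}\big(e^{-Cx^2}-e^{-x^3/32}\big)=\alpha^{2/3+o(1)}.\qquad■$$

#### 5.2.6 Proof of Theorem 5

The limit distributions here are those of Kim and Pollard (1990) and Abrevaya and Huang (2005). We verify the joint form that we need.

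Let $h_\delta$ now denote the function under the expectation in (6), and let $Q(\delta)=Eh_\delta$. Then

$$-Q(\delta)=E\big[\,|E(2Y-1|X)|\cdot|\mathbf 1\{V+W'\delta>0\}-\mathbf 1\{V>0\}|\,\big]$$

is nondecreasing along rays from the origin. With (6), this gives $Q(\delta)\le-c(|\delta|\wedge1)^2$.

Increments of $h_\delta$ over a ball of radius $R$ have the envelope $\mathbf 1\{|V+W'\delta|\le R|W|\}$, whose mean is at most $CR$. Condition on weights with $\sum M_i^4\le16n$. Lemma 10(a) bounds the expected noise over such a ball by $C(nR)^{1/2}$. The shell argument of Section 5.2.1 then gives the rate $r=n^{-1/3}$ and the length bound.

Consider the processes $n^{-1/3}\sum_iM_i^lh_{rt}(Z_i)$, $l=0,\dots,k$. Their means converge to $-\frac12t'At$. Dominated convergence gives

$$r^{-1}E(h_{rt_1}h_{rt_2})\to E[f(0|W)\Lambda(W't_1,W't_2)].$$

This is the covariance of a Brownian field $B$, with $\mu(dw)=f(0|w)P(dw)$. We have $n^{-1}\sum_iM_i^lM_i^m\to^pe_{lm}$ and $\max_iM_i^l\le2n^{1/4}$. Lindeberg's theorem, applied given the weights, yields finite-dimensional convergence to

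$$\mathbb Z(t)=B(t)-\tfrac12t'At,\qquad\mathbb Z^j=\mathbb Z+B^j.$$

For the envelope $H_l$ of a ball of radius $\eta r$, the sum $\sum_iM_i^2H_l(Z_i)$ has mean at most $C\eta n^{2/3}$ and variance $O(n^{2/3})$. Tightness and convergence of the maximizers follow as in Steps 4 and 5 of Section 5.2.2. The argument of Section 5.2.4(a) now applies, using Theorem 6 with $\lambda=1$ and $\mathbb H=0$. ■

### 5.3 Bounds on Oscillations of Weighted U-Processes

The following is a weighted form of the inequalities of Nolan and Pollard (1987). The classes used above are indexed measurably by subsets of $\mathbb R^d$, so their suprema raise no measurability problem.

**Lemma 10** *Let $\mathcal F_1,\dots,\mathcal F_L$ be VC-subgraph classes of kernels with bounded envelopes $H_1,\dots,H_L$. Let $c_i$ and $c_{ij}$ be real numbers, and let $(Z_i')$ be an independent copy of $(Z_i)$. The following hold with $C$ depending only on the largest VC index.*

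*(a) For arbitrary kernels, including functions of the first argument alone,*

$$E\max_l\sup_{h\in\mathcal F_l}\Big|\sum_ic_i\{Ph(Z_i)-P^2h\}\Big|\le C\log(2L)\Big\{E\max_l\sum_ic_i^2(PH_l)^2(Z_i)\Big\}^{1/2}.$$

*(b) For symmetric kernels,*

$$E\max_l\sup_{h\in\mathcal F_l}\Big|\sum_{i<j}c_{ij}\tilde h(Z_i,Z_j)\Big|\le C\log(2L)\Big\{E\max_l\sum_{i<j}c_{ij}^2H_l^2(Z_i,Z_j')\Big\}^{1/2}.$$

**Proof.** For any finite measure and any envelope, the $L_1$ and $L_2$ covering numbers of a VC-subgraph class are bounded by a power of the inverse relative radius (VW, Theorem 2.6.7).

(b) The decoupling inequality of de la Peña and Giné (1999, Theorem 3.1.1) permits kernels that depend on $(i,j)$. It replaces $Z_j$ by $Z_j'$ at the cost of a constant factor. Symmetrizing in each sample then bounds the left-hand side by

$$C\,E\max_l\sup_{h\in\mathcal F_l}\Big|\sum_{i<j}c_{ij}\epsilon_i\epsilon_j'h(Z_i,Z_j')\Big|,$$

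where $\epsilon_i,\epsilon_j'$ are independent random signs. Given the observations, the sum is a Rademacher chaos of order two. Its exponential Orlicz norm is at most a constant times the Euclidean norm of its coefficients. Chaining (VW, Corollary 2.2.5) bounds the Orlicz norm of the supremum over $\mathcal F_l$ by $C\{\sum c_{ij}^2H_l^2(Z_i,Z_j')\}^{1/2}$. The maximum over $l$ costs a factor $C\log(2L)$, and Jensen's inequality completes the bound.

(a) The same argument applies, without decoupling, once the class $\{Ph:h\in\mathcal F_l\}$ has polynomial covering numbers relative to the envelope $PH_l$. For a finite measure $m$, define $\tilde m=(PH_l\,dm)\otimes P$. Then

$$\int(Ph_1-Ph_2)^2\,dm\le2\int|h_1-h_2|\,d\tilde m,\qquad\int H_l\,d\tilde m=\int(PH_l)^2\,dm.$$

The $L_1(\tilde m)$ covering bound for $\mathcal F_l$ therefore gives the required $L_2(m)$ bound. ■
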